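\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Growth-optimal allocation with transaction fees: a model free, online approximation scheme in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an online algorithm that nearly attains the best growth rate achievable under proportional transaction fees, for any number $K$ of assets. The price relatives are independent and identically distributed, with an arbitrary and unknown law. Let $L$ be the growth per period that the fees take from the best dynamic strategy. After a learning phase, our algorithm loses at most $(1+\eps)L+\delta$ per period. For fixed $\eps$, the length of the learning phase is polynomial in $K/\delta$ and the work per period is $(K/\delta)^{O(\ln (K/\delta))}$. The general methods previously available are exponential either in the number of assets or in the planning horizon.

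The fees need not be small, and there is no condition on correlations or moments. The result extends to the classical problem of log-normal assets traded in continuous time.

The proof rests on a structural fact. Inserting fictitious trading days in a strategy and averaging over them multiplies its loss by at most about $1+\eps$. It also removes almost all interactions between more than logarithmically many days.
\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

When returns are independent and identically distributed (i.i.d.) and trading is free, wealth grows fastest under a constant rebalanced portfolio \citep{kelly,algoet}, which can be learned online \citep{cover,helmbold}. Proportional fees turn this into a control problem whose state is the whole current allocation. For two log-normal assets the problem was solved by \citet{taksar} and, with consumption, by \citet{davis}. For $K$ assets the optimum is characterized by a Bellman equation in dimension $K-1$ \citep{akian,vajda,jelito}, and grid methods solve it only for a few assets \citep{muthuraman}. Expansions for small fees lead to a free boundary problem of the same dimension \citep{possamai}. For many assets one therefore optimizes within a simple class, such as calendar rules \citep{ekren} or linear rules \citep{moallemi}.

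Among model free methods, \citet{blum} compete with constant rebalanced portfolios, which are no longer optimal once fees are charged. \citet{iyengar} treats two assets, and \citet{walk} solve an empirical Bellman equation. More recently, \citet{turinici} designed the Onflow algorithm to be at once online, model free, robust to fees and scalable in $K$. They prove convergence for log-normal assets without fees, and leave the case of positive fees and non-Gaussian returns open.

Their work raises the question that we address here: can any algorithm with these four features be provably close to the best dynamic strategy? Let $L$ be the smallest possible loss of growth per period due to fees at level $\xi$. Two general methods approximate $L$ within a factor $1+\eps$. Dynamic programming, including its cutting plane versions \citep{lan}, has complexity bounds exponential in $K$. Scenario trees \citep{shapiro,swamy} are polynomial in $K$ but exponential in their depth. A depth of order $\xi/(\eps L)$ is needed to amortize the cost of restarting the tree, and this grows in proportion to the trading frequency. To our knowledge no guarantee avoiding both exponentials was available, even for known log-normal dynamics. We obtain a quasi-polynomial one for every i.i.d.\ market, from observed prices alone. The algorithm is not Onflow: it runs stochastic gradient ascent over strategies rather than over allocations.

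Several tools are borrowed. That random restrictions and noise suppress the high order part of a function is classical in learning theory \citep{linial,klivans,blais}. Polynomial decision rules are an established device in stochastic programming \citep{bampou}. We also use the stability of regularized optimization \citep{bousquet}, and the idea of hiding a real observation at a random position among samples \citep{hartline}. The new point is that, for the fee problem, the smoothing can be carried out by an exactly self-financing strategy, at a cost proportional to $L$ itself.

Section~\ref{sec:algo} describes the market and the algorithm, and Section~\ref{sec:theory} proves the guarantee. Section~\ref{sec:lognormal} treats continuous trading. Section~\ref{sec:conclusion} lists the limitations.

\section{The algorithm: intuition and formal definition}\label{sec:algo}

There are $K\ge2$ assets. Their vectors of price relatives $f_1,f_2,\ldots\in(0,\infty)^K$ are i.i.d., and a period is called a day. We write $\Scal_K$ for the unit simplex, $\odot$ for the entrywise product, $|\cdot|_1$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $[n]=\{1,\ldots,n\}$. Inequalities between vectors hold entrywise.

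A fee $\xi\in[0,1/2]$ is charged on every amount bought or sold.\footnote{\citet{turinici} use the first order version of this model, in which a change of allocation from $\tilde\pi$ to $\pi$ multiplies wealth by $1-\xi|\pi-\tilde\pi|_1$.} Changing the amounts held by $v\in\R^K$ thus requires the cash $c(v)=\langle\one,v\rangle+\xi|v|_1$. The function $c$ is convex and positively homogeneous, hence subadditive, and
\begin{equation}\label{eq:c}
c(v)\ge\langle\one,v\rangle,\qquad \tfrac12|u|_1\le c(v+u)-c(v)\le\tfrac32|u|_1\quad\text{for } u\ge0.
\end{equation}
A \emph{strategy} specifies the amounts $y_t\in\R_+^K$ held after trading at date $t$. They may depend on $f_1,\ldots,f_t$ and on an independent random seed, and must satisfy
\begin{equation}\label{eq:budget}
|y_0|_1=1,\qquad c(y_t-y_{t-1}\odot f_t)\le0\quad(t\ge1).
\end{equation}
The value of the strategy is $\Vcal_t=|y_t|_1$. To \emph{move to} $\pi\in\Scal_K$ means to trade into the largest affordable multiple of $\pi$. By \eqref{eq:c}, a move keeps at least one third of the value. By subadditivity, successive trades at one date can be merged, and so can separate accounts.

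Let $\pi^\star$ maximize $\E\ln(\langle\pi,f_1\rangle/|f_1|_1)$ over $\Scal_K$. Its optimality condition is $\E[f_1/\langle\pi^\star,f_1\rangle]\le\one$ \citep{algoet}. Put $\Vcal^\star_t=\prod_{s\le t}\langle\pi^\star,f_s\rangle$, the optimal wealth without fees. For every strategy $\Vcal_t/\Vcal_t^\star$ is a nonnegative supermartingale, so
\[
\ell_t=\inf_{\text{strategies}}\E\ln(\Vcal_t^\star/\Vcal_t)
\]
is well defined and nonnegative. Conditioning on the seed shows that non-randomized strategies give the same infimum. We have $\ell_1=0$ and $\ell_s+\ell_t\le\ell_{s+t}\le\ell_s+\ell_t+\ln3$, by conditioning at date $s$ and by concatenation respectively. Fekete's lemma then shows that the \emph{optimal loss rate} $L=\lim_t\ell_t/t$ exists, with
\begin{equation}\label{eq:L}
0\le L\le\ln3,\qquad Lt-\ln3\le\ell_t\le Lt .
\end{equation}

\subsection{Fictitious days}

Measure all amounts in units of $\Vcal^\star$, so that every price relative has mean at most one. Take a good strategy for $(1+\eps)T$ days. Feed it the $T$ real days, with $\eps T$ fictitious days inserted among them, and hold the average of its positions over the fictitious returns.

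On average a fictitious day creates no money in any asset, and averaging only lowers fees. The result is therefore a genuine strategy for $T$ days, with loss at most about $(1+\eps)LT$. On the other hand, an interaction between $m$ days survives the averaging only if all $m$ are real. For a random calendar this has probability at most $(1+\eps)^{-m}$. So it suffices to search among sums of functions of logarithmically many days, which is a concave maximization of quasi-polynomial size.

\subsection{Formal definition}

Given $\eps,\delta\in(0,1)$, set
\begin{equation}\label{eq:param}
\alpha=\frac{\eps}{20},\quad Q=\big\lceil\max(K,\,12/\delta,\,e^{1/\alpha^2})\big\rceil,\quad \eta=\frac1Q,\quad m=\Big\lceil\frac{18\ln Q}{\alpha}\Big\rceil,\quad n=Q^{40}.
\end{equation}
We make no attempt to optimize exponents, and we use freely that $Q\ge e^{400}$.

By \emph{gradient ascent} we mean projected stochastic supergradient ascent with steps $1/(\gamma j)$, for a $\gamma$-strongly concave function on a compact convex set. If the stochastic supergradients are unbiased and have norm at most $G$, then the $j$-th iterate $w_j$ and the maximizer $w^\circ$ satisfy \citep[Lemma~1]{rakhlin}
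\begin{equation}\label{eq:sgd}
\E|w_j-w^\circ|^2\le 4G^2/(\gamma^2j).
\end{equation}

\paragraph{Unit of account.} Since $\pi^\star$ is unknown, we use instead the output $b$ of $Q^{20}$ steps of gradient ascent, one per observed day, on
\begin{equation}\label{eq:b}
\pi\mapsto\E\ln\frac{\langle\pi,f_1\rangle}{|f_1|_1}+\eta^2\sum_k\ln\pi(k),\qquad \pi\in\Scal_K,\ \ \pi\ge\tfrac12\eta^2\one .
\end{equation}
For fixed $b$ define
\[
x_t=\frac{f_t}{(1+2\eta)\langle b,f_t\rangle},\qquad\text{so that}\quad 0<x_t\le2Q^2\one,\quad\langle b,x_t\rangle\ge\tfrac12 .
\]
Dividing all amounts by $\prod_{s\le t}(1+2\eta)\langle b,f_s\rangle$ replaces $f_t$ by $x_t$ in \eqref{eq:budget}. We then speak of \emph{discounted} amounts and strategies. We call $b$ \emph{admissible} if $\E x_t\le\one$.

\paragraph{Reward.} Let $1\le T<Q^2$. For $y=(y_0,\ldots,y_T)\in(\R^K)^{T+1}$ and $f=(f_1,\ldots,f_T)$ put
\[
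\Phi(y,f)=U(\langle\one,y_T\rangle)-Q^3\sum_{t=1}^Tc(y_t-y_{t-1}\odot x_t)^+ .
\]
Here $U(v)=\ln(\eta^2+v)$ for $v\ge0$, and $U$ is continued with slope $Q^2$ for $v<0$. The function $\Phi$ is concave in $y$. Its Euclidean Lipschitz constant is at most $\big(Q^2+\frac32Q^3(1+2Q^2)\big)\sqrt{K(T+1)}\le Q^7$.

Let $\Ccal_0=\Scal_K$ and $\Ccal_t=\{v\ge0:|v|_1\le1\}$ for $t\ge1$. Let $P$ be the Euclidean projection on $\Ccal=\Ccal_0\times\cdots\times\Ccal_T$; it acts date by date. The reward is
\[
\Psi(y,f)=\Phi(y,f)-Q^7|y-Py| .
\]
It is concave and $2Q^7$-Lipschitz in $y$, and it equals $\Phi$ on $\Ccal$. Moreover
\begin{equation}\label{eq:proj}
\Psi(y,f)\le\Phi(Py,f).
\end{equation}

\paragraph{The concave program.} A \emph{table} $D=(D_{t,i})$ is a $T\times n$ array of vectors of price relatives. An index $\omega\in[n]^T$ selects the path $D(\omega)=(D_{1,\omega_1},\ldots,D_{T,\omega_T})$. Let $\Hcal$ be the space of maps $y:[n]^T\to(\R^K)^{T+1}$ in which each $y_t$ is a sum of functions of at most $m$ of the variables $\omega_1,\ldots,\omega_t$. Its norm is given by $\|y\|^2=\E_\omega|y(\omega)|^2$, with $\omega$ uniform. We denote by $y^D$ the unique maximizer over $\Hcal$ of
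\begin{equation}\label{eq:F}
F_D(y)=\E_\omega\Psi\big(y(\omega),D(\omega)\big)-\tfrac12\eta^2\|y\|^2 .
\end{equation}
To \emph{solve} $D$ means to compute, by gradient ascent with a fresh seed, some $\hat y\in\Hcal$ with $\E\|\hat y-y^D\|^2\le Q^{-20}$. The cost of this is bounded in the proof of Theorem~\ref{thm:main}.

A solution prescribes positions only for returns that appear in the table. Algorithm~\ref{algo} therefore writes each new return into the table, at a random position, and solves again.

\begin{algorithm}[ht]
\caption{Low order portfolio allocation. Inputs: $K,\xi,\eps,\delta$.}\label{algo}
\begin{algorithmic}[1]
\State For $t_0=Q^{20}+Q^{43}$ days, move to the uniform allocation and record the returns.
\State Compute $b$ from the first $Q^{20}$ days. Arrange the others in $Q$ arrays of size $Q^2\times n$.
\State At date $t_0$, move to $b$. Open one account per array and per $T\in[Q^2-1]$, with equal capital.
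\State Each account repeats \Call{Block}{$T,D$} forever, where $D$ is the first $T$ rows of its array.
\Statex
\Procedure{Block}{$T,D$}\Comment{dates are counted from the start of the block}
\State Draw $\omega$ uniformly in $[n]^T$, and let $D^0$ be a copy of $D$.
\For{$t=0,\ldots,T$}
\State If $t\ge1$, read $f_t$ and let $D^t$ be $D^{t-1}$ with the entry $(t,\omega_t)$ replaced by $f_t$.
\State Solve $D^t$ to get $\hat y^t$. Let $z_t$ be the projection of $\hat y^t_t(\omega_1,\ldots,\omega_t)$ on $\Ccal_t$.
\State If $t=T$ or $|z_t|_1<\eta$, move to $b$ and end the block.
\State Otherwise move to the allocation proportional to $z_t+\eta^2b$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:theory}

We count arithmetic operations, square roots, comparisons and draws of uniform random indices at unit cost. The main result is the following.

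\begin{theorem}\label{thm:main}
Let $\xi\in[0,1/2]$ and $\eps,\delta\in(0,1)$, and let $Q$ be given by \eqref{eq:param}. For every law of the price relatives:
\begin{enumerate}
\item the value of Algorithm~\ref{algo} satisfies, for all $t\ge0$,
\[
\E\ln(\Vcal_t^\star/\Vcal_t)\le\big((1+\eps)L+\delta\big)\,t+Q^{44};
\]
\item the algorithm performs at most $Q^{C\eps^{-1}\ln Q}$ operations per day, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

By \eqref{eq:L}, the left side in item 1 is at least $Lt-\ln3$ for every strategy, even one that knows the law and has unlimited computing time.

We begin with the structural fact. Every square integrable function $g$ of $f_1,\ldots,f_t$ has a Hoeffding decomposition $g=\sum_{A\subset[t]}g_A$ \citep{hoeffding,efron}. The terms are orthogonal, $g_A$ depends only on $(f_s)_{s\in A}$, and
\begin{equation}\label{eq:hoeffding}
\E[g\mid f_s,\ s\in J]=\sum_{A\subset J\cap[t]}g_A .
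\end{equation}
We write $g^{\le m}=\sum_{|A|\le m}g_A$.

\begin{proposition}\label{prop:low}
Assume $\E x_t\le\one$. Let $1\le T\le N$, and let $y'$ be a non-randomized discounted strategy for $N$ days. For every integer $m\ge0$ there is a non-randomized discounted strategy $y$ for $T$ days such that $|y_t|_1\le1$ for all $t$, and
\[
\E\ln|y_T|_1\ge\E\ln|y'_N|_1-1,\qquad \sum_{t=0}^T\E\,|y_t-y_t^{\le m}|^2\le N\,(T/N)^{m+1}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: bounding the amounts.} By \eqref{eq:c} we have $|y'_s|_1\le\langle y'_{s-1},x_s\rangle$, so $|y'_s|_1$ is a nonnegative supermartingale started at one. Its running maximum $M_s$ satisfies $\Prob(M_N>a)\le1/a$, hence $\E\ln M_N\le1$. Put $g_s=y'_s/M_s$. Since $M_s$ is nondecreasing and $c$ is monotone, $g$ is again a discounted strategy. It has $|g_s|_1\le1$ and $\E\ln|g_N|_1\ge\E\ln|y'_N|_1-1$.

\textbf{Step 2: choosing the real days.} Let $J$ be a uniformly random subset of $[N]$ of size $T$. Then $\Prob(A\subset J)\le(T/N)^{|A|}$ for every $A$. Also $\sum_A\E|(g_s)_A|^2=\E|g_s|^2\le1$. We can therefore fix $J=\{r_1<\cdots<r_T\}$ such that
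\begin{equation}\label{eq:tail}
\sum_{s=0}^N\ \sum_{A\subset J\cap[s],\ |A|>m}\E|(g_s)_A|^2\le N(T/N)^{m+1}.
\end{equation}

\textbf{Step 3: averaging over the other days.} Let $\bar g_s=\E[g_s\mid f_r,\ r\in J]$. Apply Jensen's inequality to $c(g_s-g_{s-1}\odot x_s)\le0$. For $s\in J$ it gives
\[
c(\bar g_s-\bar g_{s-1}\odot x_s)\le0 .
\]
For $s\notin J$, the vector $x_s$ is independent of the pair formed by $g_{s-1}$ and $(f_r)_{r\in J}$. Since $\E x_s\le\one$ and $c$ is monotone, we get
\[
c(\bar g_s-\bar g_{s-1})\le c(\bar g_s-\bar g_{s-1}\odot\E x_s)\le0 .
\]
Set $r_{T+1}=N+1$ and $y_t=\bar g_{r_{t+1}-1}$ for $0\le t\le T$. Then $y_t$ is a function of $f_{r_1},\ldots,f_{r_t}$. Summing the inequalities above over $r_t\le s<r_{t+1}$ and using subadditivity gives $c(y_t-y_{t-1}\odot x_{r_t})\le0$. The vector $y_0$ is constant and $|y_0|_1\le1$. We increase it so that $|y_0|_1=1$, which preserves the constraint.

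Finally, rename $f_{r_t}$ as $f_t$, which does not change the joint law. We obtain a discounted strategy for $T$ days. Jensen's inequality gives $\E\ln|y_T|_1\ge\E\ln|g_N|_1$, and \eqref{eq:hoeffding} with \eqref{eq:tail} gives the second claim.
\end{proof}

We now analyze one block. Let $\tau$ be its length; $\tau\ge1$ because $|z_0|_1=1$. Let $\rho$ be the logarithm of the factor by which the block multiplies the discounted value of the account, from allocation $b$ back to allocation $b$. For the analysis we continue to define $z_t$ up to $t=T$, even if $\tau<T$. For fixed $b$ and $T$ put
\[
h(D)=\E\big[\ln2-\Phi(z,f)\,\big|\,D\big].
\]
This is nonnegative, because $\Phi\le U(1)\le\ln2$ on $\Ccal$.

\begin{proposition}\label{prop:block}
Let $\lambda=L+2\eta$ and $T=\lceil1/(\alpha\lambda)\rceil$. Then:
\begin{enumerate}
\item $b$ is admissible with probability at least $1-\eta^2$;
\item if $b$ is admissible and the entries of $D$ are independent copies of $f_1$, independent of the returns in the block, then $\E h(D)\le(1+8\alpha)\lambda T$;
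\item if $b$ is admissible, then for every table $D$,
\[
\Prob(\tau<T\mid D)\le\frac{h(D)}{\ln Q},\qquad \E[\rho\mid D]\ge-h(D)-3-6\eta T .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $2\eta\le\lambda\le2$, we have $T<Q^2$ and
\begin{equation}\label{eq:T}
1/\alpha\le\lambda T\le1.1/\alpha .
\end{equation}

\noindent\textbf{Proof of step 1.} The maximizer $b^\circ$ of the function in \eqref{eq:b} over the whole open simplex satisfies
\[
\E\frac{f_1^k}{\langle b^\circ,f_1\rangle}+\frac{\eta^2}{b^\circ(k)}=1+K\eta^2\le1+\eta\qquad(k\in[K]).
\]
The value of the multiplier is found by multiplying by $b^\circ(k)$ and summing. Thus $b^\circ\ge\frac12\eta^2\one$, and $b^\circ$ is also the maximizer in \eqref{eq:b}.

Apply \eqref{eq:sgd} with $\gamma=\eta^2$ and $G^2=9Q^5$. It gives $\E|b-b^\circ|^2\le36Q^{-11}$. So with probability at least $1-\eta^2$ we have $|b-b^\circ|\le\eta^3/4$, and hence $b\ge(1-\eta/2)b^\circ$. Such a $b$ is admissible, because $(1+\eta)/(1-\eta/2)\le1+2\eta$.

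\medskip\noindent\textbf{Proof of step 2.} We first bound the value of the program. Let $N=\lceil(1+\alpha)T\rceil\le2Q^2$. By \eqref{eq:L}, some non-randomized strategy has $\E\ln(\Vcal_N^\star/\Vcal_N)\le LN+1$. The optimality of $\pi^\star$ gives $\E\ln\langle\pi^\star,x_t\rangle\ge-2\eta$. So the discounted version $y'$ of this strategy satisfies $\E\ln|y'_N|_1\ge-\lambda N-1$.

Let $y$ be given by Proposition~\ref{prop:low}. It takes values in $\Ccal$ and incurs no penalty, so
\[
\E\Psi(y,f)\ge-\lambda N-2\ge-(1+\alpha)\lambda T-4 .
\]
Since $(1+\alpha)^m\ge Q^{17}$, replacing each $y_t$ by $y_t^{\le m}$ changes this expectation by at most $2Q^7(2Q^{-15})^{1/2}\le1$.

The map $\omega\mapsto y^{\le m}(D(\omega))$ belongs to $\Hcal$. For each $\omega$ the path $D(\omega)$ has the law of $f$, so the expected squared norm of this map is at most $T+1\le Q^2$. Using it as a competitor in \eqref{eq:F} gives
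\begin{equation}\label{eq:value}
\E F_D(y^D)\ge-(1+\alpha)\lambda T-\tfrac{11}2 .
\end{equation}

Next we show that the maximizer is stable. Let $D$ and $D'$ differ in at most one entry of each row. Then $D(\omega)\ne D'(\omega)$ for at most a fraction $T/n$ of the indices $\omega$. By the Cauchy--Schwarz inequality, $F_D-F_{D'}$ is $4Q^7\sqrt{T/n}$-Lipschitz on $\Hcal$. Strong concavity gives
\[
\eta^2\|y^D-y^{D'}\|^2\le(F_D-F_{D'})(y^D)-(F_D-F_{D'})(y^{D'}),
\]
and therefore
\begin{equation}\label{eq:stable}
\|y^D-y^{D'}\|\le4Q^9\sqrt{T/n}\le4Q^{-10}.
\end{equation}

Now consider the tables $D^0,\ldots,D^T$ of the block. Given $\omega$, each of them has i.i.d.\ entries. In particular $D^T$ is independent of $\omega$, while $D^T(\omega)$ is the real path $f$. Hence
\begin{equation}\label{eq:planted}
\E\Psi\big(y^{D^T}(\omega),f\big)\ge\E F_{D^T}(y^{D^T})=\E F_D(y^D).
\end{equation}

It remains to compare $y^{D^T}(\omega)$ with the vector $\tilde y=(\hat y^t_t(\omega_1,\ldots,\omega_t))_{t\le T}$ that the algorithm computes. The table $D^T$ is obtained from $D^t$ by resampling the entries $(s,\omega_s)$ with $s>t$. So the conditional law of $(\hat y^t,y^{D^T})$ given $\omega$ depends only on $\omega_{t+1},\ldots,\omega_T$. This pair is thus independent of $\omega_1,\ldots,\omega_t$. With \eqref{eq:stable} and the accuracy of the solver, we get
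\[
\E\big|\tilde y_t-y_t^{D^T}(\omega)\big|^2\le\E\|\hat y^t-y^{D^T}\|^2\le25\,Q^{-20}.
\]
Summing over $t$ shows that $\E\Psi(\tilde y,f)$ differs from the left side of \eqref{eq:planted} by at most $2Q^7\cdot5Q^{-9}\le\frac12$. Since $z=P\tilde y$, the inequalities \eqref{eq:proj} and \eqref{eq:value} give $\E h(D)\le(1+\alpha)\lambda T+7$. We conclude by \eqref{eq:T}.

\medskip\noindent\textbf{Proof of step 3.} Fix $D$. We use the filtration generated by the returns, with $\omega$ and all seeds known at date $0$. Put $v_t=|z_t|_1$ and $e_t=c(z_t-z_{t-1}\odot x_t)^+$. By \eqref{eq:c},
\begin{equation}\label{eq:v}
v_t\le\langle z_{t-1},x_t\rangle+e_t .
\end{equation}
The function $U$ is increasing, concave and $Q^2$-Lipschitz, and $\E x_t\le\one$. Hence
\[
Z_t=U(v_t)-Q^3\sum_{s\le t}e_s
\]
is a bounded supermartingale, and $\E Z_\tau\ge\E Z_T=\ln2-h(D)$. We always have $Z_\tau\le\ln2$, and $Z_\tau\le\ln(2\eta)$ when $\tau<T$. This proves the first inequality.

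Let $w_t=z_t+\eta^2b$, so that $\ln|w_t|_1=U(v_t)$. For $1\le t\le\tau$, write the factor by which day $t$ and the move that follows it multiply the discounted value as $a_t|w_t|_1/|w_{t-1}|_1$. A move keeps a third of the value, so \eqref{eq:v} gives
\[
a_t|w_t|_1\ge\tfrac13\langle w_{t-1},x_t\rangle\ge\tfrac16\big((v_t-e_t)^++\eta^2\big).
\]
By the Lipschitz property of $U$, it follows that
\begin{equation}\label{eq:crude}
-\ln a_t\le\ln6+Q^2e_t .
\end{equation}

For $t<\tau$ we can do better. In that case $a_t$ is the largest $a$ with $c(aw_t-w_{t-1}\odot x_t)\le0$, and $|w_t|_1\ge\eta$. For $0\le a\le1$, subadditivity and \eqref{eq:c} give
\[
c(aw_t-w_{t-1}\odot x_t)\le e_t+\tfrac32\eta^2-\tfrac12(1-a)\eta .
\]
Hence $a_t\ge1-2Qe_t-3\eta$. If $e_t\le\eta/8$, this yields $-\ln a_t\le4Qe_t+6\eta$. If $e_t>\eta/8$, then \eqref{eq:crude} yields $-\ln a_t\le(15Q+Q^2)e_t$. In both cases $-\ln a_t\le Q^3e_t+6\eta$.

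Sum this bound over $t<\tau$, use \eqref{eq:crude} for $t=\tau$, and add the cost of the move at date $0$, which is at most $\ln3$. We obtain
\[
\rho\ge Z_\tau-U(1)-\ln18-6\eta T .
\]
Taking expectations proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Proof of item 1.} During the first $t_0$ days the algorithm loses at most $\ln(3K)$ per day against $\Vcal^\star$. Afterwards every allocation dominates $\frac12\eta^2b$, and an account moves at most twice per date. So the daily factor of its discounted value lies in $[Q^{-3},Q^3]$. Also $\langle\pi^\star,x_t\rangle\le Q^3$. No account therefore loses more than $6\ln Q$ per day against $\Vcal^\star$.

Take $\lambda$ and $T$ as in Proposition~\ref{prop:block}. Call the learning phase \emph{successful} if $b$ is admissible and one of the $Q$ tables with $T$ rows satisfies $h(D)\le(1+10\alpha)\lambda T$. These tables are independent of each other and of $b$, and $(1+\alpha)(1+8\alpha)\le1+10\alpha$. By Proposition~\ref{prop:block} and Markov's inequality, failure has probability at most $\eta^2+(1+\alpha)^{-Q}\le2\eta^2$. It contributes at most $12\eta^2t\ln Q\le\eta t$ to the expected loss.

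Condition on a successful learning phase, and follow the account of such a table. It starts with at least a fraction $Q^{-3}$ of the capital, and its blocks $(\tau_j,\rho_j)$ are i.i.d. By \eqref{eq:T} we have $h(D)\le2/\alpha$, while $\ln Q\ge\alpha^{-2}$. So Proposition~\ref{prop:block} gives $\E\tau\ge(1-2\alpha)T$, and
\[
\frac{-\E\rho}{\E\tau}\le\frac{(1+13\alpha)\lambda+6\eta}{1-2\alpha}\le(1+17\alpha)L+11\eta=:r .
\]

Let $t>t_0$, and let $\nu$ be the first index with $\tau_1+\cdots+\tau_\nu\ge t-t_0$. Wald's identity gives $\E\nu\,\E\tau\le t+T$, and then $-\E\sum_{j\le\nu}\rho_j\le r(t+T)$. The discounted log-gain of the account at date $t$ differs from this sum by at most $3(T+1)\ln Q$. Since $b$ is admissible, Jensen's inequality gives $\E\ln\langle\pi^\star,x_s\rangle\le0$, so the expected loss against $\Vcal^\star$ is at most the discounted loss. Altogether,
\[
\E\ln(\Vcal_t^\star/\Vcal_t)\le(r+\eta)t+t_0\ln(3K)+10\,Q^2\ln Q .
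\]
This bound also holds for $t\le t_0$. It implies item 1, because $17\alpha\le\eps$ and $12\eta\le\delta$.

\medskip\noindent\textbf{Proof of item 2.} Fix an orthonormal basis $\chi_0=1,\chi_1,\ldots,\chi_{n-1}$ for the uniform measure on $[n]$. Each $|\chi_i|$ is at most $\sqrt n$. Consider the products $\prod_{s\le t}\chi_{i_s}(\omega_s)$ with at most $m$ nonzero indices, placed at date $t$ and asset $k$. They form an orthonormal basis of $\Hcal$. This basis has at most $K(T+1)(nT)^m=Q^{O(m)}$ elements, each bounded by $n^{m/2}$.

Comparing $F_D(y^D)$ with $F_D(0)$ gives $\|y^D\|\le4Q^9$. We run gradient ascent on this ball, in the coordinates of the basis, drawing one index $\omega$ per step. A supergradient of $\Psi$ is explicit once $Py$ is known, and $Py$ is found by sorting. Thus each step costs $Q^{O(m)}$ operations, and the stochastic supergradients have norm $Q^{O(m)}$. By \eqref{eq:sgd}, $Q^{O(m)}$ steps solve a table.

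There are fewer than $Q^3$ accounts, and each solves at most two tables per date. A move only requires solving a piecewise linear equation in one unknown. Since $m=O(\eps^{-1}\ln Q)$, item 2 follows.
\end{proof}

\begin{remark}
The proof of item 1 uses only that $c$ is convex, positively homogeneous and satisfies \eqref{eq:c}. Theorem~\ref{thm:main} therefore also holds when each asset has its own buying and selling fees in $[0,1/2]$. This includes a cash account that is free to trade.
\end{remark}

\begin{remark}
The accuracy need not be fixed in advance. On the dates $2^j\le t<2^{j+1}$, run a fresh copy with $Q=\lfloor2^{j/45}\rfloor$, $\eps=20/\sqrt{\ln Q}$ and $\delta=12/Q$. Hold the uniform allocation as long as $Q<\max(K,e^{401})$. Summing item 1 over $j$ gives
\[
\E\ln(\Vcal_t^\star/\Vcal_t)\le\big(1+O(1/\sqrt{\ln t})\big)Lt+O(t^{44/45}+K^{46}).
\]
This version attains the optimal growth rate in the limit, with $O(K\ln K)+\exp(O(\ln^{5/2}t))$ operations on day $t$.
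\end{remark}

\section{Log-normal assets and continuous trading}\label{sec:lognormal}

We turn to the classical setting $dS^k_u/S^k_u=\mu_k\,du+\sum_l\sigma_{kl}\,dB^l_u$, where $B$ is a Brownian motion. The matrix $\Sigma=\sigma\sigma^T$ may be singular. We choose the time unit so that $|\mu_k|\le1$ and $\Sigma_{kk}\le1$. Without fees the best growth rate is
\[
R^\star=\max_{\pi\in\Scal_K}\Big(\langle\mu,\pi\rangle-\tfrac12\pi^T\Sigma\pi\Big).
\]
A continuous-time strategy is an adapted, right-continuous process $\varphi\ge0$ of share holdings, of finite variation, such that $c(S_u\odot d\varphi_u)\le0$. Its value $W_u=\langle\varphi_u,S_u\rangle$ starts at one. The optimal loss rate is
\[
L_c=R^\star-\sup_\varphi\ \limsup_{u\to\infty}\ \frac1u\,\E\ln W_u .
\]

\begin{corollary}\label{cor}
Let $\xi\in(0,1/2]$ and $\eps,\delta\in(0,1)$. Let $\Delta=(\xi\eps\delta/K)^{C_0}$, where $C_0$ is a large absolute constant. Run Algorithm~\ref{algo} at the multiples of $\Delta$, with accuracies $\eps/20$ and $\delta\Delta/2$. Then
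\[
\liminf_{t\to\infty}\frac{\E\ln\Vcal_t}{t\Delta}\ge R^\star-(1+\eps)L_c-\delta .
\]
For fixed $\eps$, the work per unit of time is quasi-polynomial in $K/(\xi\delta)$.
\end{corollary}

\begin{proof}
Let $s=\eps/20$ and $\xi'=\xi/(1+s)$. Write $L(\xi)$ and $L(\xi')$ for the optimal loss rates of the sampled market at these two fee levels. Put $d=R^\star\Delta-\E\ln\langle\pi^\star,f_1\rangle\ge0$. Below, $C$ denotes absolute constants.

\textbf{Step 1: changing the fee.} A move from $\tilde\pi$ to $\pi$ keeps the fraction $a\in[1/3,1]$ of the value that solves $1-a=\xi|a\pi-\tilde\pi|_1$. Let $a'\ge a$ be the corresponding fraction for $\xi'$. The triangle inequality gives
\[
\frac{1-a}{\xi}\le\frac{1-a'}{\xi'}+a'-a .
\]
So $a'-a\le2s(1-a')$, and $\ln(1/a)\le(1+6s)\ln(1/a')$. The expected loss of a sequence of allocations is the sum of these fee terms and of the terms $\E\ln(\langle\pi^\star,f_t\rangle/\langle\pi_{t-1},f_t\rangle)$. The latter are nonnegative and do not depend on the fee. Hence $L(\xi)\le(1+6s)L(\xi')$.

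\textbf{Step 2: postponing trades.} Take a continuous-time strategy with fee $\xi$ and finite $\E\ln W_u$. Copy its allocations at the multiples of $\Delta$, paying the fee $\xi'$. This is a strategy of the sampled market, in which the part of $B$ independent of the sampled prices serves as the seed.

Fix a period, ending at time $u_1$. Let $\theta$ and $\theta'$ be the log-returns of the original and of the copy over it. Suppose that $|S^k_{u_1}/S^k_u-1|\le(\xi-\xi')/2$ for all $k$ and all $u$ in the period. Then
\[
(1+\xi')S_{u_1}\le(1+\xi)S_u,\qquad(1-\xi')S_{u_1}\ge(1-\xi)S_u .
\]
Every trade of the period is thus still affordable at time $u_1$ with fee $\xi'$. By subadditivity so is their sum, and $\theta'\ge\theta$.

By the reflection principle, the supposition fails with probability $p\le CK\exp(-(\xi\eps)^2/(C\Delta))$. In any case $\E e^\theta\le e^\Delta$, because $e^{-u}W_u$ is a supermartingale. Also $\theta'\ge\sum_k\pi(k)\ln f^k-\ln3$, where $\pi$ is the initial allocation and $f$ the vector of price relatives of the period. So $(\theta-\theta')^+$ has second moment at most $C$, and $\E\theta'\ge\E\theta-C\sqrt p$. Summing over the periods and optimizing over $\varphi$ gives
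\[
d+L(\xi')\le L_c\Delta+C\sqrt p .
\]

\textbf{Step 3: conclusion.} By Theorem~\ref{thm:main}, the long-run growth per period of the algorithm falls short of $R^\star\Delta$ by at most
\[
d+(1+s)(1+6s)L(\xi')+\tfrac12\delta\Delta\le(1+\eps)\big(L_c\Delta+C\sqrt p\big)+\tfrac12\delta\Delta .
\]
For $C_0$ large enough we have $4C\sqrt p\le\delta\Delta$. The bound on the work is item 2 of the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In every i.i.d.\ market, the growth lost to proportional fees can be brought within a factor $1+\eps$ of its minimum, up to an additive $\delta$. For fixed $\eps$ this takes polynomially many observations and quasi-polynomial work in $K/\delta$. In particular, when $1/L$ is at most polynomial in $K$, the choice $\delta=\eps L$ gives a purely multiplicative guarantee in time $K^{O(\ln K)}$. The reason is that nearly optimal positions, measured in units of the frictionless optimal wealth, are essentially sums of functions of a few days each.

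The result is a complexity bound. Its constants are far too large for Algorithm~\ref{algo} to be run as written, and we report no experiments. We do not know whether polynomial time is possible for fixed $\eps$, nor whether the exponential dependence on a power of $1/\eps$ is necessary. Finally, fictitious days can be inserted because the returns are i.i.d.; markets with predictable returns are not covered.

\end{document}
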